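\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\Conf}{Conf}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\map}{map}
\DeclareMathOperator{\sort}{sort}

\title[Polylogarithmically Many Antisymmetric Features]{Polylogarithmically Many Antisymmetric Features Suffice for Fermions in Thin Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

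\begin{abstract}
Several continuous universal ansatzes for antisymmetric functions of $n$ particles combine a symmetric network with a fixed list of antisymmetric features. One feature is enough on the line and two are enough in the plane. In dimension three the published lists have length at least proportional to $n$, and their constructions need this many features even in a thin slab. We prove that $O(k^{12}\log^2 n)$ features suffice for all configurations with at most $k$ particles above each point of a plane. Consequently, at any fixed accuracy, $O(\log^2 n)$ fixed features give uniform approximation of all $1$-Lipschitz antisymmetric functions on a slab of fixed thickness and arbitrary width, or on a thickened graph of arbitrary size. The proof is homotopy-theoretic and not constructive. One ingredient is a general theorem: if a vector bundle over an $N$-dimensional complex has vanishing stable Euler class, then the sum of $\lceil\log_2N\rceil$ copies of it has a nowhere-zero section. For unrestricted configurations we reduce the problem, up to a factor $O(\log^2n)$, to a divisibility question that we leave open.
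\end{abstract}

\maketitle

\section{Introduction}

The wave function of $n$ identical fermions in $\RR^d$ satisfies
\begin{equation}
\Psi(\sigma x)=(-1)^\sigma\Psi(x),\qquad x=(x_1,\dots,x_n)\in\RR^{d\times n},\quad \sigma\in S_n,
\end{equation}
and a neural ansatz has to build this constraint in. The most successful models use backflow determinants \cite{pfau,hermann}. However, the first universality proof for them needs exponentially many determinants \cite{han}, and for polynomial orbitals this cannot be avoided \cite{hll}.

Chen and Lu \cite{chenlu} showed that a polynomial number of fixed antisymmetric features can carry the sign instead. The usual form of this idea is the ansatz
\begin{equation}\label{eq:ansatz}
\Psi(x)\approx\sum_{j=1}^m g_j(x)\,\eta_j(x),
\end{equation}
where the $g_j$ are learned symmetric functions and the $\eta_j$ are fixed antisymmetric functions with no common zero away from collisions. Vandermonde determinants of one-dimensional projections achieve this with $m=nd+1$ \cite{ye}, or with about $n(d-1)$ \cite{frames}. Dym, Lu and Mizrachi \cite{dlm} replaced each determinant by the signed minimal gap of the projection. Their $n(d-1)+1$ antisymmetric features, together with sorted projections, form a bi-Lipschitz embedding of $\RR^{d\times n}/A_n$.

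Ye et al.\ \cite{ye} and Fu \cite{fu1} ask how many features are really needed. One suffices for $d=1$, and for $d=2$ one can use the real and imaginary parts of $\prod_{i<j}(z_i-z_j)$. For $d\ge3$ the published bounds are linear in $n$ \cite{fu2}. Carleo and Rossi \cite{cr} showed that one or two complex determinants suffice for approximation in $H^1$ or $H^2$. In those norms a small set of unwanted zeros can be cut out, which is not possible in the uniform norm considered in \cite{dlm,fu2} and here.

The linear cost appears as soon as the third dimension is thick enough for two particles to lie above one another. Given $\lfloor n/2\rfloor$ linear projections to lines or planes, place the $j$th pair of particles along the kernel of the $j$th projection. Then all the features above vanish simultaneously. Choosing an ordering of the particles does not help either, since a continuous weighted frame has size at least the largest prime $p\le n$ \cite{baris}.

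\subsection{Goals}
We ask whether the linear cost is a property of antisymmetry or only of these constructions. Our first goal is to answer this for systems that are three-dimensional at the scale of the particles but thin at large scales, such as slabs, multilayers and networks of bonds. Our second goal is to identify the invariant that governs the number of features in general.

\subsection{Main Contributions}
Our main result, Theorem \ref{thm:main}, reduces the number of antisymmetric features in thin systems from $O(n)$ to $O(\log^2n)$. The dependence on the thickness and on the accuracy is polynomial, and there is no dependence on the extent of the system. Proposition \ref{prop:approx} turns this into a uniform approximation theorem and a bi-Lipschitz embedding. Appendix A checks that logarithmic growth cannot be avoided in this setting, so only the power of the logarithm is in question.

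The proof has three steps, which concern the Euler class $a$ of the sign line bundle in stable cohomotopy.
\begin{enumerate}
\item If $a^M=0$, then $O(M\log n)$ features exist (Theorem \ref{thm:destab}).
\item The class $a$ is killed by $2^{O(\log n)}$ (Lemma \ref{lem:torsion}).
\item In a thin system, a power of $a$ that does not depend on $n$ is divisible by $2$ (Section \ref{sec:columns}).
\end{enumerate}
The first two steps hold for arbitrary configurations, and they determine the optimal number of features up to a factor $O(\log^2n)$ (Theorem \ref{thm:reduction}). We could not prove the third step without the thinness assumption, so the polylogarithmic bound remains open for a filled three-dimensional region. Our results are existence theorems. They do not bound the cost of evaluating the features or their distortion.

\section{Representation of Antisymmetric Functions by Sign Encoders}

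Throughout, $d,n\ge2$, norms are Euclidean, and $\Conf_n\subset\RR^{d\times n}$ is the set of configurations of distinct points. The following notion is a local version of the signature encoders of \cite{fu1}.

\begin{defn}
Let $\U\subseteq\Conf_n$ be open and $S_n$-invariant. A \emph{sign encoder} of size $m$ for $\U$ is a continuous antisymmetric map $\eta:\RR^{d\times n}\to\RR^m$ with no zero in $\U$.
\end{defn}

Fix a continuous map $p:\RR^d\to\RR^2$, not necessarily linear, and call its fibers \emph{columns}. Let $\U_k\subseteq\Conf_n$ be the open set of configurations with at most $k$ particles in each column. Any number of columns may be occupied by several particles at once.

\begin{theorem}\label{thm:main}
For all $d,n,p$ and $k\ge1$, the set $\U_k$ has a sign encoder of size
\begin{equation}\label{eq:main}
m\le\Bigl(128\,\bigl((d+1)k\bigr)^{12}\bigl(d+4\lceil\log_2n\rceil\bigr)+1\Bigr)\lceil\log_2(dn)\rceil=O_d\bigl(k^{12}\log^2n\bigr).
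\end{equation}
\end{theorem}

The proof occupies Sections \ref{sec:stable} and \ref{sec:columns}. We first explain what the theorem gives for the ansatz \eqref{eq:ansatz}. As in \cite{dlm}, put
\[
\mathrm d_+(x,y)=\min_{\sigma\in A_n}\|x-\sigma y\|,\qquad \mathrm d_\pm(x,y)=\min_{\sigma\in S_n}\|x-\sigma y\|.
\]
Let $\beta(x)=(\sort(x^Tv_i))_i$ be the sorting embedding with sufficiently many generic directions $v_i$. It is symmetric and bi-Lipschitz with respect to $\mathrm d_\pm$ \cite{balan}.

\begin{prop}\label{prop:approx}
Let $D\subset\RR^d$ be compact and let $\epsilon>0$. Suppose that no column contains more than $k$ points of $D$ with mutual distances at least $\epsilon$. Then there is an antisymmetric polynomial map $\eta:\RR^{d\times n}\to\RR^m$, with $m$ as in \eqref{eq:main}, that has the following properties.
\begin{enumerate}
\item For every $1$-Lipschitz antisymmetric $\Psi:D^n\to\RR$ there is a multilayer perceptron $f$ such that
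\[
\max_{x\in D^n}\Bigl|\Psi(x)-\sum_{j=1}^mf_j(\beta(x))\,\eta_j(x)\Bigr|<\epsilon .
\]
\item The map $(\beta,\eta)$ is bi-Lipschitz with respect to $\mathrm d_+$ on
\[
K_\epsilon=\{x\in D^n:\|x_i-x_j\|\ge\epsilon\text{ for all }i\ne j\}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The compact set $K_\epsilon$ lies in $\U_k$. Approximate the encoder of Theorem \ref{thm:main} by a polynomial map on $D^n$, antisymmetrize, and rescale. This gives $\eta$ with $\|\eta\|\ge1$ on $K_\epsilon$.

The function $g=\Psi\eta/\max(1,\|\eta\|^2)$ is continuous and symmetric, and $g\cdot\eta=\Psi\min(1,\|\eta\|^2)$. Thus $g\cdot\eta=\Psi$ on $K_\epsilon$. If $x\in D^n\setminus K_\epsilon$, some transposition $\tau$ satisfies $\|x-\tau x\|<\sqrt2\,\epsilon$, so $|\Psi(x)|=\frac12|\Psi(x)-\Psi(\tau x)|<\epsilon/\sqrt2$. Hence $|\Psi-g\cdot\eta|\le\epsilon/\sqrt2$ on $D^n$. Since $g$ is a continuous function of $\beta(x)$ on a compact set, universal approximation gives (1).

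In (2) the upper bound is clear. For the lower bound, let $\sigma$ attain $\mathrm d_\pm(x,y)$. If $\sigma$ is even, then $\mathrm d_+(x,y)=\mathrm d_\pm(x,y)$ and the lower bound for $\beta$ applies. If $\sigma$ is odd, then
\[
\|\eta(x)-\eta(y)\|=\|\eta(x)+\eta(\sigma y)\|\ge2-\mathrm{Lip}(\eta|_{D^n})\,\mathrm d_\pm(x,y).
\]
So $\|\eta(x)-\eta(y)\|+\|\beta(x)-\beta(y)\|$ is bounded below by a positive constant, while $\mathrm d_+$ is bounded above on $D^n$.
\end{proof}

\begin{remark}
For a slab $D\subset\RR^2\times[0,h]$, orthogonal projection gives $k\le1+h/\epsilon$. Next, suppose that $D\subset\RR^3$ maps continuously to a finite graph with fibers of diameter at most $h$, as does a tubular neighborhood of the bonds of a molecule or crystal. Draw the graph in the plane with at most double points, and extend the composite map to $\RR^3$. This gives $k\le2(1+2h/\epsilon)^3$. In both cases $m=O(\log^2n)$ for fixed $h/\epsilon$, however large $D$ is.
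\end{remark}

\section{From Stable Euler Classes to Sign Encoders}\label{sec:stable}

Let $L=\Conf_n\times_{S_n}\RR$ be the line bundle over $\Conf_n/S_n$ associated with the sign representation. The set $\U$ has a sign encoder of size $m$ if and only if $mL=L\oplus\dots\oplus L$ has a nowhere-zero section over the $dn$-dimensional manifold $\U/S_n$. Indeed, such a section is an antisymmetric map on $\U$, which we can normalize, multiply by the distance to the complement of $\U$, and extend by zero.

We use standard parametrized homotopy theory \cite{cj,lurie}. Spaces have the homotopy type of CW complexes. Fibers, pullbacks and pushouts are taken in the homotopy sense, and homotopy functors are applied to fibrations fiberwise. We write $\Sph$ for the sphere spectrum.

For a vector bundle $V$ over $X$, let $S(V)$ be its unit sphere bundle and $S^V$ its fiberwise one-point compactification. Let $\pi^V(X)$ be the group of homotopy classes of sections of the family of spectra $\Sigma^\infty S^{V_x}$. There is a fiberwise cofiber sequence
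\begin{equation}\label{eq:cofiber}
S(V)_+\longrightarrow S^0\xrightarrow{\ a_V\ }S^V,
\end{equation}
and $a_V\in\pi^V(X)$ is the \emph{stable Euler class}. It satisfies $a_{V\oplus V'}=a_Va_{V'}$, and it vanishes if $V$ has a nowhere-zero section.

\subsection{Destabilization at Logarithmic Cost}
The converse of the last statement is classical when $\dim X$ is less than about twice the rank of $V$ \cite{cj,kw}. Our ranks are exponentially smaller than the dimension. We show that each additional copy of $V$ doubles the range.

\begin{theorem}\label{thm:destab}
Let $X$ be a CW complex of dimension at most $N$, where $N\ge2$. Let $V$ be a real vector bundle over $X$ of rank at least $3$ with $a_V=0$. Then $\lceil\log_2N\rceil V$ has a nowhere-zero section.
\end{theorem}

\begin{proof}
For a space $U$, let $Q_1U$ be the fiber of $\Omega^\infty\Sigma^\infty U_+\to\Omega^\infty\Sph$ over $1$. There is a natural map $U\to Q_1U$, and $Q_1$ of a point is contractible. After a base point is chosen, this map is the stabilization $U\to\Omega^\infty\Sigma^\infty U$. By Freudenthal's theorem its fibers are $2c$-connected whenever $U$ is $c$-connected and $c\ge1$. By \eqref{eq:cofiber}, the hypothesis $a_V=0$ gives a section $\lambda$ of the fibration $Q_1S(V)\to X$.

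\textbf{A tower of functors.} We define functors $\Pi_j$ with natural maps $U\to\Pi_jU$. Let $\Pi_0U$ be a point. Let $\Pi_{j+1}U\to\Pi_jU$ be obtained by applying $Q_1$ fiberwise to $U\to\Pi_jU$. By induction, $\Pi_j$ takes contractible spaces to contractible spaces. If $U_s$ denotes the fiber of $U\to\Pi_jU$ over $s$, the fibers of $U\to\Pi_{j+1}U$ are the fibers of the maps $U_s\to Q_1U_s$. Hence, for simply connected $U$, the fibers of $U\to\Pi_jU$ are $2^j$-connected.

\textbf{Climbing the tower.} We claim that $\Pi_jS(jV)\to X$ has a section for every $j\ge1$. For $j=1$ this is $\lambda$. Suppose that $s$ is such a section for some $j$. Let $s'$ be its image under the inclusion
\[
S(jV)\subset S(jV)*S(V)=S((j+1)V),
\]
where $*$ is the fiberwise join. Let $\Phi_x$ be the fiber of $S((j+1)V_x)\to\Pi_jS((j+1)V_x)$ over $s'(x)$.

For $v\in S(V_x)$, the inclusion of $S(jV_x)$ factors through the hemisphere $S(jV_x)*\{v\}$, which contains $v$. Since $\Pi_j$ of this hemisphere is contractible, we obtain a path from the image of $v$ to $s'(x)$. These paths come from a contractible space of choices, so they can be chosen continuously in $(x,v)$. They define a map $S(V)\to\Phi$ over $X$. Applying $Q_1$ and composing with $\lambda$ gives a section of $Q_1\Phi$. By the definition of $\Pi_{j+1}$, this is a lift of $s'$ to $\Pi_{j+1}S((j+1)V)$. The claim follows.

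Now take $j=\lceil\log_2N\rceil$. The spheres $S(jV_x)$ are simply connected, so the fibers of $S(jV)\to\Pi_jS(jV)$ are $N$-connected. The section therefore lifts to $S(jV)$.
\end{proof}

\subsection{The Order of the Euler Class of the Sign Bundle}

\begin{lemma}\label{lem:torsion}
Let $e=d+4\lceil\log_2n\rceil$. Then $2^ea_L=0$ on $\Conf_n/S_n$.
\end{lemma}

\begin{proof}
A finite covering of a space $Y$ has a class in the ring $\pi^0(Y)$, namely the transfer of $1$. For a real line bundle $L$ over $Y$, let $t_L$ be the class of the double cover $S(L)$, and put $u_L=2-t_L$. The class $t_L$ factors through the first map in \eqref{eq:cofiber}, so $t_La_L=0$. Also $t_L^2=2t_L$. Therefore
\begin{equation}\label{eq:u}
u_La_L=2a_L,\qquad u_L^2=2u_L .
\end{equation}

\textbf{Doubling.} Let $Y'=(Y\times Y)_{hC_2}$ be the homotopy quotient by the swap, and let $L'$ be the line bundle on $Y'$ induced by $L\boxtimes L$. We claim that
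\begin{equation}\label{eq:double}
2^cu_L=0\quad\Longrightarrow\quad2^{c+4}u_{L'}=0 .
\end{equation}
Let $G=C_2\wr C_2$, a group of order $8$. The bundle $L$ gives a map $Y'\to BG$, and hence a ring homomorphism from the Burnside ring $A(G)$ to $\pi^0(Y')$. Call its kernel $I$. The bundle $L'$ comes from the character $\chi$ of $G$ that multiplies the two coordinates of $C_2\times C_2$ and is trivial on the swap.

Let $T_0$ be a trivial $C_2$-set and $T_1$ a free $C_2$-set, each with $2^{c+1}$ elements. The hypothesis says that they define the same class in $\pi^0(Y)$. The map from the space of finite sets to $\Omega^\infty\Sph$ respects the $E_\infty$ structures given by sum and by product. Thus $I$ contains
\[
y=[T_0\sqcup T_0]-[T_1\sqcup T_1]\quad\text{and}\quad z=[T_0\times T_0]-[T_1\times T_1],
\]
where $G$ acts in the usual wreath product fashion.

An element of $A(G)$ is determined by its marks, that is, by its numbers of $\Gamma$-fixed points for the subgroups $\Gamma\le G$. If $e_\Gamma$ has mark $1$ on the conjugates of $\Gamma$ and $0$ elsewhere, then $|G|e_\Gamma\in A(G)$ \cite[Chapter 1]{td}. Let $\Gamma$ be a subgroup on which $\chi$ is nontrivial.
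\begin{itemize}
\item If $\Gamma\le C_2\times C_2$, then $\Gamma$ projects onto at least one factor. So the mark of $y$ at $\Gamma$ is $2^{c+1}$ or $2^{c+2}$.
\item Otherwise $\Gamma$ fixes exactly the diagonal of $T_0\times T_0$. It has no fixed point in $T_1\times T_1$, because this set maps equivariantly to $G/\ker\chi$. So the mark of $z$ at $\Gamma$ is $2^{c+1}$.
\end{itemize}
Multiplying $y$ or $z$ by $8e_\Gamma$ shows that $2^{c+5}e_\Gamma\in I$. The element $2-[G/\ker\chi]$ maps to $u_{L'}$, and it is the sum of $2e_\Gamma$ over the conjugacy classes of these subgroups. This proves \eqref{eq:double}.

\textbf{Configuration spaces.} Adding particles far from the others gives a map $\Conf_n/S_n\to\Conf_{n'}/S_{n'}$ that preserves $L$. So we may assume that $n=2^j$. Let $P_1=S_2$ and $P_{i+1}=P_i\wr C_2$, and put $Y_i=\Conf_{2^i}/P_i$.

The space $Y_1\simeq\RR\mathrm P^{d-1}$ is covered by $d$ open sets on which $L$ is trivial. So $u_L^d=2^{d-1}u_L$ vanishes on $Y_1$. Splitting a configuration into its two halves gives a map $Y_{i+1}\to Y_i'$. This map pulls $L'$ back to $L$, because exchanging the halves is an even permutation. By \eqref{eq:double}, the class $w=2^{d+4j-5}u_L$ vanishes on $Y_j$.

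The covering $Y_j\to\Conf_n/S_n$ has odd degree $o$, since $P_j$ is a Sylow $2$-subgroup. Its class is $o+\delta$ with $\delta$ of degree zero, and the transfer gives $(o+\delta)w=0$. On a connected finite-dimensional complex, elements of $\pi^0$ of degree zero are nilpotent. Applied to $\delta$, this shows that a power of $o$ kills $w$. Applied to $u_L$, together with \eqref{eq:u}, it shows that a power of $2$ kills $w$. Hence $w=0$, and \eqref{eq:u} gives $2^{d+4j-4}a_L=0$.
\end{proof}

Together these two results determine the optimal number of features up to a factor $O_d(\log^2n)$.

\begin{theorem}\label{thm:reduction}
Let $\U\subseteq\Conf_n$ be open and $S_n$-invariant, and let $m(\U)$ be the least positive size of a sign encoder for $\U$. Let $\nu(\U)$ be the least $\nu\ge1$ such that $a_L^\nu$ is divisible by $2$ in $\pi^{\nu L}(\U/S_n)$. Then
\[
\nu(\U)\le m(\U)\le\bigl(e\,\nu(\U)+1\bigr)\lceil\log_2(dn)\rceil,\qquad e=d+4\lceil\log_2n\rceil .
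\]
\end{theorem}

\begin{proof}
An encoder of size $m$ gives $a_L^m=0$, which proves the first inequality. If $a_L^\nu=2b$, then $a_L^{e\nu+1}=2^eb^ea_L=0$ by Lemma \ref{lem:torsion}. Now apply Theorem \ref{thm:destab} with $V=(e\nu+1)L$ and $N=dn$.
\end{proof}

\section{Sign Encoders for Bounded Columns}\label{sec:columns}

It remains to bound $\nu(\U_k)$ independently of $n$. We first show that $L\otimes\CC$ is pulled back from the loop space of a compact group that does not depend on $n$. We then prove a divisibility theorem for such loop spaces.

\subsection{From Configurations to Loops}
The next lemma uses the standard correspondence between shift-invariant subspaces and unitary loops \cite{ps}.

\begin{lemma}\label{lem:loops}
Let $r=(d+1)k$. Over $\U_k/S_n$, the bundle $L\otimes\CC$ is the pullback of a complex line bundle over the based loop space $\Omega SU(r)$.
\end{lemma}

\begin{proof}
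We first choose a continuous $f:\RR^d\to\RR^r$ that takes any $k$ distinct points to linearly independent vectors. Evaluations at $k$ distinct points are independent functionals on the polynomials of degree less than $k$. The linear combinations of $k$ evaluations form a semialgebraic cone of dimension at most $r$. A generic linear map to $\RR^r$ therefore has no zero on this cone other than the origin. Composing such a map with evaluation gives $f$.

Identify $\RR^2$ with the open unit disc in $\CC$ by a homeomorphism. For $x\in\U_k$, consider the elements
\[
u_i(z)=\frac{f(x_i)}{1-\overline{p(x_i)}\,z},\qquad i=1,\dots,n,
\]
of the Hardy space $\mathcal H$ of $\CC^r$-valued functions on the disc. They are eigenvectors of the backward shift. At most $k$ of them share an eigenvalue, so they are linearly independent. Their span $\mathcal V_x$ depends continuously on $x$ and is unchanged by permutations.

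By the Beurling--Lax theorem, $\mathcal V_x^\perp=\Theta_x\mathcal H$ for a unique rational $r\times r$ matrix function $\Theta_x$ that is holomorphic on the closed disc, unitary on the circle, and satisfies $\Theta_x(1)=I$. The reproducing kernel of $\mathcal V_x$ is
\[
\kappa_x(z,w)=\frac{I-\Theta_x(z)\Theta_x(w)^*}{1-z\bar w},\qquad\text{so}\qquad\Theta_x(z)=I-(1-z)\kappa_x(z,1).
\]
The kernel can also be written in terms of the $u_i$ and the inverse of their Gram matrix. Hence $x\mapsto\Theta_x$ is a continuous map $\U_k/S_n\to\Omega U(r)$.

The Toeplitz operators $T_\gamma$, for $\gamma\in\Omega U(r)$, form a continuous family of Fredholm operators on $\mathcal H$. Consider the determinant line bundle $\det\operatorname{coker}T_\gamma\otimes(\det\ker T_\gamma)^{-1}$. The operator $T_{\Theta_x}$ is injective with cokernel $\mathcal V_x$, so this bundle pulls back to $\det\mathcal V_x$. The nowhere-zero vector $u_1\wedge\dots\wedge u_n$ is antisymmetric in $x$, which identifies $\det\mathcal V$ with $L\otimes\CC$. Finally, every component of $\Omega U(r)$ is homotopy equivalent to $\Omega SU(r)$.
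\end{proof}

\subsection{Divisibility of Euler Classes on Loop Spaces}
The next proof kills obstructions by taking powers, as Adem and Smith \cite{as} do with fiber joins of spherical fibrations. Each power doubles a range of dimensions, in the spirit of Barratt \cite{barratt}. To make the obstructions torsion we work modulo $64$, using a theorem of Burklund \cite[Theorem 1.1]{burklund}: \emph{the Moore spectrum $\Sph/2^i$ admits the structure of an $E_j$-ring whenever $i\ge\frac32(j+1)$.} Thus $F=\Sph/64$ is an $E_3$-ring, and left $F$-modules form an $E_2$-monoidal, that is braided, stable $\infty$-category \cite{lurie}.

\begin{theorem}\label{thm:loop}
Let $W$ be a $2$-connected finite complex of dimension at most $w$, where $w\ge2$. Let $H$ be a complex line bundle over $\Omega W$. Then $a_H^q$ is divisible by $64$ for some $q\le(2w)^6$.
\end{theorem}

\begin{proof}
Both $H^3(W;\ZZ)$ and $H^2(\Omega W;\ZZ)$ are $\operatorname{Hom}(\pi_3W,\ZZ)$. So $H$ is classified by the first map of a fiber sequence
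\begin{equation}\label{eq:fib}
\Omega W\longrightarrow\CC\mathrm P^\infty\longrightarrow E\longrightarrow W\longrightarrow K(\ZZ,3).
\end{equation}
We also write $H$ for the universal line bundle over $\CC\mathrm P^\infty$. We will extend $a_H^q$, modulo $64$, from $\CC\mathrm P^\infty$ to $E$.

\textbf{Divisors.} Call a pair $\mu=(C,s)$ a \emph{divisor} on a space $Y$ if $C$ is a family of invertible $F$-modules over $Y$ and $s:F\to C$ is a map from the constant family. Tensor product makes the space $\Div(Y)$ of divisors into an $E_2$-monoid. The \emph{standard divisor of degree $q$} on $\CC\mathrm P^\infty$ is $(F\wedge S^{qH},a_H^q)$.

Since $W$ is simply connected, the path component of the standard divisor determines a component of $\Div(E_y)$ for each fiber $E_y$ of $E\to W$. These components form a fibration $\M_q\to W$. A section of $\M_q$ is a divisor on $E$ whose restriction to $\CC\mathrm P^\infty$ is equivalent to the standard one. The $64$th tensor power is a map $\psi:\M_q\to\M_{64q}$ over $W$.

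Let $\mu=(C,s)$ be a point of $\M_q$. The loop space at $\mu$ of the fiber of $\M_q\to W$ is the group $G(\mu)$ of automorphisms of $\mu$. The endomorphisms of $\mu$ form the fiber of $\operatorname{Map}(C,C)\to\operatorname{Map}(F,C)$ over $s$. Subtracting the identity identifies this space with $\Omega^\infty\J(\mu)$, where
\[
\J(\mu)=\operatorname{fib}\bigl(\map(C,C)\to\map(F,C)\bigr)=\map(\operatorname{cofib}s,\,C)
\]
is naturally an $F$-module. For the standard divisor, \eqref{eq:cofiber} shows that $\Sigma\J$ is the spectrum of sections of $F\wedge S^{qH}$ over $S(qH)\simeq\CC\mathrm P^{q-1}$. The coefficients have no homotopy below degree $2q$, and the base has dimension $2q-2$. Hence $\pi_0\J=0$. Therefore $G(\mu)\simeq\Omega^\infty\J(\mu)$, and this space is connected.

\textbf{The map $\psi$ is null on double loops.} Let $B$ be a finite-dimensional complex and let $\mu:B\to\M_q$ be a map. We claim that the map of pointed fibrations over $B$
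\begin{equation}\label{eq:null}
\Omega^2\psi:\Omega G(\mu)\longrightarrow\Omega G(\mu^{\otimes64})
\end{equation}
is nullhomotopic. The map $G(\mu)\to G(\mu^{\otimes64})$ is the diagonal followed by the tensor product. So \eqref{eq:null} is the sum of the maps $\Omega g_1,\dots,\Omega g_{64}$, where $g_i$ lets an automorphism act on the $i$th factor.

The map $g_1$ is induced by tensoring with $C^{\otimes63}$ and precomposing with $s^{\otimes63}$. Thus it is $\Omega^\infty$ of a map of families of spectra $\J(\mu)\to\J(\mu^{\otimes64})$. The target is a family of $F$-modules, so multiplication by $64$ is null on it. Hence $64\,\Omega g_1\simeq0$, and it suffices to show that $g_i\simeq g_1$ for every $i$.

The braiding gives a homomorphism from the braid group on $64$ strands to the group $\Gamma$ of homotopy classes of sections of $G(\mu^{\otimes64})$ over $B$. Conjugation by a braid that takes the first strand to the $i$th carries $g_1$ to $g_i$. The group $\Gamma$ is solvable. Indeed, the fibers are connected, so the kernels of restriction to the skeleta of $B$ form a finite normal series with abelian quotients. Some term of the derived series of the braid group therefore maps trivially to $\Gamma$. Since $A_{64}$ is perfect, the image of this term in $S_{64}$ contains $A_{64}$, which is transitive. Thus $g_i\simeq g_1$, and the claim follows.

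\textbf{Doubling the connectivity.} Suppose that $B$ is finite-dimensional, that $B\to W$ has $c$-connected fibers with $c\ge1$, and that $\mu:B\to\M_q$ is a map over $W$. We construct the same data with $(c,q)$ replaced by $(2c,64q)$.

Regard the first projection $p_1:B\times_WB\to B$ as a fibration pointed by the diagonal. Let $Z\to B\times_WB$ be the fiberwise counit $\Sigma^2\Omega^2\to\mathrm{id}$. The map $(p_1,\mu p_2)$ is a map of pointed fibrations $B\times_WB\to B\times_W\M_q$, where the target is pointed by $\mu$. By \eqref{eq:null} and adjunction, its composite with $\psi$ is null on $Z$. In other words, $\psi\mu p_1$ and $\psi\mu p_2$ are homotopic over $W$ after restriction to $Z$. So $\psi\mu$ extends to a map $B^+\to\M_{64q}$ over $W$, where $B^+$ is the pushout of
\[
B\xleftarrow{\ p_1\ }Z\xrightarrow{\ p_2\ }B .
\]

Let $\Phi$ be the fiber of $B\to W$ over a point $y$. By Ganea's theorem, $\Sigma\Omega\Phi\to\Phi$ is $(2c+1)$-connected and $\Sigma\Omega^2\Phi\to\Omega\Phi$ is $(2c-1)$-connected. So $\Sigma^2\Omega^2\Phi\to\Phi$ is $2c$-connected, and hence so is $Z_y\to\Phi\times\Phi$. The fiber of $B^+$ is the pushout of $\Phi\leftarrow Z_y\to\Phi$, and its map to the join $\Phi*\Phi$ is therefore $(2c+1)$-connected. Since the join is $(2c+2)$-connected, the fibers of $B^+\to W$ are $2c$-connected. This remains true when $B^+$ is replaced by the $(2c+1)$-skeleton of a CW model, which completes the step.

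\textbf{Conclusion.} We start with $B$ a point, $c=1$ and $q=1$, which is possible because $\Omega W$ is simply connected. After $j=\lceil\log_2w\rceil$ steps the fibers of $B\to W$ are $w$-connected, so this map has a section. Thus $\M_q\to W$ has a section for $q=64^j\le(2w)^6$, and the standard divisor of degree $q$ extends to $E$.

The composite $\Omega W\to\CC\mathrm P^\infty\to E$ in \eqref{eq:fib} is nullhomotopic. So the standard divisor becomes constant on $\Omega W$. Its value at a point is a map $F\to\Sigma^{2q}F$, which is zero because $F$ is connective. Hence $a_H^q$ vanishes on $\Omega W$ with coefficients in $F$. By the cofiber sequence $\Sph\xrightarrow{64}\Sph\to F$, it is divisible by $64$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=(d+1)k$. The group $SU(r)$ is $2$-connected and has dimension less than $r^2$. The real bundle underlying $L\otimes\CC$ is $2L$. By Lemma \ref{lem:loops} and Theorem \ref{thm:loop}, the class $a_L^{2q}$ is divisible by $2$ on $\U_k/S_n$ for some $q\le64r^{12}$. Hence $\nu(\U_k)\le128r^{12}$, and Theorem \ref{thm:reduction} gives \eqref{eq:main}.
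\end{proof}

\section{Conclusions}
In thin three-dimensional systems, the linear number of antisymmetric features used by existing ansatzes is not forced by antisymmetry. At any fixed accuracy, $O(\log^2n)$ features support uniform approximation, and together with the sorting embedding they are bi-Lipschitz on separated configurations. The constants in \eqref{eq:main} are far from practical, and we have not tried to optimize them.

Two problems remain. The first is to find explicit encoders of polylogarithmic size and to determine their distortion. The second is to remove the bound on the columns. By Theorem \ref{thm:reduction}, all of $\Conf_n$ has a sign encoder of polylogarithmic size if and only if a polylogarithmic power of $a_L$ is divisible by $2$ there.

\section*{Appendix A: Logarithmic Growth Is Necessary in Thin Domains}

We check that the bound in Theorem \ref{thm:main} cannot be made independent of $n$. The argument is a $K$-theory form of Browder's higher Bocksteins on squares \cite{browder}.

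\begin{prop}
Let $p:\RR^3\to\RR^2$ be the orthogonal projection. Every sign encoder for $\U_2$ has size at least $\log_2n$.
\end{prop}

\begin{proof}
Let $Y_1=\RR\mathrm P^2$ and $Y_{r+1}=S^1\times_{C_2}(Y_r\times Y_r)$. The space $Y_1$ parametrizes antipodal pairs of particles. Placing two configurations at $\pm R\theta$, with $\theta\in S^1\subset\RR^2$ and $R$ large, inductively maps $Y_r$ to $\U_2/S_n$ for $n=2^r$. Adding distant particles does the same for $n>2^r$. Let $H_r$ be the pullback of $L\otimes\CC$. Then $H_{r+1}$ restricts to $H_r\boxtimes H_r$ on $Y_r\times Y_r$.

We construct $z_r\in K_0(Y_r;\ZZ/2^r)$ with $\langle H_r,z_r\rangle$ odd and $\langle1,z_r\rangle$ even. For $r=1$ such a class exists, because $H_1-1$ generates $\widetilde K^0(\RR\mathrm P^2)=\ZZ/2$.

Given $z_r$, regard it as a map $M\to KU\wedge(Y_r)_+$, where $M=S^{-1}\cup_{2^r}e^0$ has cells $x,y$ with $\partial y=2^rx$. Its extended square is a map from $DM=S^1_+\wedge_{C_2}(M\wedge M)$ to $KU\wedge(Y_{r+1})_+$. Writing $\iota$ for the $1$-cell of $S^1/C_2$, we have
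\[
\partial\bigl(y\otimes y-2^r\,\iota\otimes x\otimes y\bigr)=2^{r+1}x\otimes y-2^{2r}\,\iota\otimes x\otimes x
\]
in the cellular chains of $DM$. So this chain is a cycle modulo $2^{r+1}$. Since $DM$ has no cells below dimension $-2$, its homology class lifts to connective $K$-theory. Let $z_{r+1}$ be the image of a lift.

Modulo $2$, two lifts of $y\otimes y$ differ by a Bott multiple of the bottom cell $x\otimes x$. So our lift, reduced modulo $2$, comes from a class on $M\wedge M$ of degree one on the top cell. It follows that $\langle H_{r+1},z_{r+1}\rangle\equiv\langle H_r,z_r\rangle^2$ and $\langle1,z_{r+1}\rangle\equiv\langle1,z_r\rangle^2$ modulo $2$. This completes the induction.

Thus $2^{r-1}(H_r-1)\ne0$. An encoder of size $m$ makes $L$ a pullback from $\RR\mathrm P^{m-1}$, whose reduced complex $K$-theory has order $2^{\lfloor(m-1)/2\rfloor}$. Taking $r=\lfloor\log_2n\rfloor$ gives $m>2r\ge\log_2n$.
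\end{proof}

\begin{thebibliography}{99}

\bibitem{as} A. Adem and J. H. Smith, \emph{Periodic complexes and group actions}, Ann. of Math. 154 (2001), 407--435.

\bibitem{balan} R. Balan, N. Haghani and M. Singh, \emph{Permutation invariant representations with applications to graph deep learning}, arXiv:2203.07546.

\bibitem{baris} N. Baris, \emph{The Vassiliev--Karasev lower bound for the Schwarz genus of configuration spaces is sharp}, arXiv:2612.29248.

\bibitem{barratt} M. G. Barratt, \emph{Spaces of finite characteristic}, Quart. J. Math. Oxford 11 (1960), 124--136.

\bibitem{browder} W. Browder, \emph{Torsion in $H$-spaces}, Ann. of Math. 74 (1961), 24--51.

\bibitem{burklund} R. Burklund, \emph{Multiplicative structures on Moore spectra}, arXiv:2203.14787.

\bibitem{cr} G. Carleo and R. Rossi, \emph{A fixed universal determinant is variationally complete for continuum fermions}, arXiv:2608.14476.

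\bibitem{chenlu} Z. Chen and J. Lu, \emph{Exact and efficient representation of totally anti-symmetric functions}, arXiv:2311.05064.

\bibitem{cj} M. Crabb and I. James, \emph{Fibrewise Homotopy Theory}, Springer, 1998.

\bibitem{td} T. tom Dieck, \emph{Transformation Groups and Representation Theory}, Lecture Notes in Math. 766, Springer, 1979.

\bibitem{frames} N. Dym, H. Lawrence and J. W. Siegel, \emph{Equivariant frames and the impossibility of continuous canonicalization}, ICML 2024, arXiv:2402.16077.

\bibitem{dlm} N. Dym, J. Lu and M. Mizrachi, \emph{Bi-Lipschitz ansatz for antisymmetric functions}, arXiv:2503.04263.

\bibitem{fu1} L. Fu, \emph{A minimal and universal representation of fermionic wavefunctions (fermions = bosons + one)}, arXiv:2510.11431.

\bibitem{fu2} L. Fu, \emph{Fermi Sets: universal and interpretable neural architectures for fermions}, arXiv:2601.02508.

\bibitem{han} J. Han, Y. Li, L. Lin, J. Lu, J. Zhang and L. Zhang, \emph{Universal approximation of symmetric and anti-symmetric functions}, Commun. Math. Sci. 20 (2022), 1397--1408.

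\bibitem{hermann} J. Hermann, Z. Sch\"atzle and F. No\'e, \emph{Deep-neural-network solution of the electronic Schr\"odinger equation}, Nat. Chem. 12 (2020), 891--897.

\bibitem{hll} H. Huang, J. M. Landsberg and J. Lu, \emph{Geometry of backflow transformation ansatz for quantum many-body fermionic wavefunctions}, arXiv:2111.10314.

\bibitem{kw} J. R. Klein and E. B. Williams, \emph{Homotopical intersection theory I}, Geom. Topol. 11 (2007), 939--977.

\bibitem{lurie} J. Lurie, \emph{Higher Algebra}, 2017.

\bibitem{pfau} D. Pfau, J. S. Spencer, A. G. D. G. Matthews and W. M. C. Foulkes, \emph{Ab initio solution of the many-electron Schr\"odinger equation with deep neural networks}, Phys. Rev. Research 2 (2020), 033429.

\bibitem{ps} A. Pressley and G. Segal, \emph{Loop Groups}, Oxford University Press, 1986.

\bibitem{ye} H. Ye, R. Li, Y. Gu, Y. Lu, D. He and L. Wang, \emph{$\widetilde O(N^2)$ representation of general continuous anti-symmetric function}, arXiv:2402.15167.

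\end{thebibliography}

\end{document}
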